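# A SHORT PROOF OF THE EMPIRICAL EDGEWORTH EXPANSION FOR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloznelis proved that the one-term Edgeworth expansion with jackknife coefficients approximates, in probability, the distribution of a symmetric statistic of a sample drawn without replacement. His theorem assumes moment, smoothness and non-lattice conditions. We give a short proof of it under slightly weaker conditions. The proof includes the underlying Edgeworth expansion, and the only outside result it needs beyond elementary probability is Esseen's smoothing inequality.

## 1. INTRODUCTION

Let $(X_1,\dots,X_N)$ be a uniformly random ordering of a population $\mathcal X$ of $N$ distinct units. Then $\mathbb X=\{X_1,\dots,X_n\}$ is a simple random sample. A real function $T=\varphi(\mathbb X)$ of this set is called a symmetric statistic. Put
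$$p=n/N,\qquad q=1-p,\qquad \tau^2=Npq,\qquad n_*=\min\{n,N-n\},$$
and suppose that $n_*\ge4$. We want to approximate
$$F(x)=\mathbf P\{T-\mathbf ET\le x\sigma_T\},\qquad \sigma_T^2=\mathbf{Var}\,T .$$

Let $h_1(X_1)$ and $h_2(X_1,X_2)$ be the conditional expectations of $T-\mathbf ET$ given $X_1$ and given $X_1,X_2$. The first two Hoeffding kernels are
$$
\begin{aligned}
g_1(x)&=\frac{N-1}{N-n}\,h_1(x),\\
g_2(x,y)&=\frac{(N-2)(N-3)}{(N-n)(N-n-1)}\Big(h_2(x,y)-\frac{N-1}{N-2}\big(h_1(x)+h_1(y)\big)\Big).
\end{aligned}\tag{1.1}
$$
We assume that $\sigma_1^2=\mathbf Eg_1^2(X_1)>0$ and write $\xi(x)=g_1(x)/\sigma_1$, $\xi_j=\xi(X_j)$. The one-term Edgeworth expansion of Bloznelis and Götze [5] is
$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\,\Phi'''(x),\qquad \alpha=\mathbf E\xi_1^3,\quad \kappa=\frac{\tau^2}{\sigma_1}\,\mathbf E\,g_2(X_1,X_2)\xi_1\xi_2 .$$

Bloznelis [3] estimates $\alpha$ and $\kappa$ by the jackknife, using two extra observations. Let $T_{(i)}$ be the value of $\varphi$ at $\{X_1,\dots,X_{n+1}\}\setminus\{X_i\}$, and $T_{(i,j)}$ its value at $\{X_1,\dots,X_{n+2}\}\setminus\{X_i,X_j\}$. Let $\overline T$ be the mean of the $T_{(i)}$, let $\overline T_{(i)}$ be the mean of the $T_{(i,j)}$ over $j\ne i$, and let $\tilde T$ be the mean of all the $T_{(i,j)}$. Set
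$$V_i=\overline T-T_{(i)},\qquad \tilde V_i=\tilde T-\overline T_{(i)},\qquad W_{ij}=\tilde T-\overline T_{(i)}-\overline T_{(j)}+T_{(i,j)},$$
$$\hat\sigma_J^2=\sum_{i=1}^{n+1}V_i^2,\qquad \hat\alpha=\frac{\sqrt n}{\hat\sigma_J^3}\sum_{i=1}^{n+1}V_i^3,\qquad \hat\kappa=\frac{2q\sqrt n}{\hat\sigma_J^3}\sum_{1\le i<j\le n+2}W_{ij}\tilde V_i\tilde V_j .\tag{1.2}$$
If $\hat\sigma_J=0$, take $\hat\alpha=\hat\kappa=0$. The empirical Edgeworth expansion $\hat G$ is $G$ with $\hat\alpha,\hat\kappa$ in place of $\alpha,\kappa$. For independent observations such expansions were studied by Putter and van Zwet [11].

Smoothness of $T$ is measured by differences. Write $X_j'=X_{n+j}$. For $j\le n_*$, the *$j$-th swap* interchanges $X_j$ and $X_j'$. For a function $S$ of the ordering, $D^jS$ is $S$ minus its value after the $j$-th swap. Put
$$\mathbb D_0S=S,\qquad \mathbb D_kS=D^1\cdots D^kS,\qquad \delta_k=n_*^{2k-2}\,\mathbf E(\mathbb D_kT)^2 .$$

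The main theorem of [3] states that $\sup_x|F(x)-\hat G(x)|=o_P(\tau^{-1})$ under the conditions recalled in Section 2. Its proof, the only one we know, has three ingredients: the Edgeworth expansion for $U$-statistics of degree two from [4], the variance identities for Hoeffding components of all orders from [5], and an expansion of the jackknife quantities in these components, with estimates that continue into Part II of [3]. We use none of them. An elementary Poincaré inequality for swaps controls the remainders and supplies a law of large numbers. Swaps also give the characteristic function of $T$, at both low and high frequencies. Finally, the jackknife quantities are written as averages of swap differences, so that the triangle inequality bounds their errors.

The paper is arranged as follows. Section 2 states the results and discusses related work. Section 3 contains the proofs.

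## 2. RESULTS

We consider a sequence of populations, sample sizes and statistics indexed by $\nu=1,2,\dots$, and assume that $\tau_\nu\to\infty$. The index is mostly omitted. Write
$$\beta_s=\mathbf E|\xi_1|^s,\qquad \gamma_s=\mathbf E\big|\tau^2\sigma_1^{-1}g_2(X_1,X_2)\big|^s,\qquad \Psi(u)=|\mathbf Ee^{iu\xi_1}| .$$
Fix positive numbers $C_1,C_2,C_3,a$, a number $s>3$, sequences $\varepsilon_\nu\downarrow0$ and $\eta_\nu\uparrow\infty$, and a positive decreasing function $\phi$ on $(0,\infty)$. The conditions, imposed for every $\nu$, are
$$\sigma_T^2\ge C_1,\qquad \delta_3\le C_2\tau^{-a},\tag{2.1}$$
$$\beta_s\le C_3,\qquad \gamma_2\le C_3,\tag{2.2}$$
$$\Psi(u)\le1-\phi(|u|)\quad\text{for}\quad C_3^{-1}\le|u|\le\eta_\nu,\tag{2.3}$$
$$\delta_2\le\varepsilon_\nu n^{-1/3}.\tag{2.4}$$

**2.1. Edgeworth expansions.**

**Theorem 2.1.** *If $\tau_\nu\to\infty$ and (2.1)–(2.3) hold, then $\sup_x|F_\nu(x)-G_\nu(x)|=o(\tau_\nu^{-1})$.*

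The main result is the following.

**Theorem 2.2.** *Let a sequence $\tau_\nu\to\infty$ be given, and let (2.1)–(2.4) hold. There is a sequence $\psi_\nu\downarrow0$, determined by $\{\tau_\nu\}$ and by $C_1,C_2,C_3,a,s,\{\varepsilon_\nu\},\{\eta_\nu\},\phi$, such that*
$$\mathbf P\Big\{\sup_x|F_\nu(x)-\hat G_\nu(x)|>\psi_\nu\tau_\nu^{-1}\Big\}<\psi_\nu,\qquad \nu=1,2,\dots .$$

*Remark 2.1.* Theorem 2.2 of [3] assumes in addition that $\sigma_T^2$ is bounded above. It requires $\delta_3\le\varepsilon_\nu\tau^{-1}$, which gives our bound on $\delta_3$ with $a=1$ and $C_2=\varepsilon_1$. It also requires $\gamma_t\le C_3$ for some $t>2$, which gives $\gamma_2\le C_3$ because $C_3\ge\beta_s\ge1$. Its other hypotheses are the same as ours. As in [3], the sampling fraction may tend to $0$ or to $1$.

*Remark 2.2.* In [3], $\{\tau_\nu\}$ is not listed among the data determining $\psi_\nu$, but it has to be regarded as fixed there too. Take the normalized sample sum from $\{1,\dots,N\}$. Then $g_2=0$, $\delta_2=\delta_3=0$ and $|\xi|\le\sqrt3$, and $\Psi(u)\to|\sin(\sqrt3u)/(\sqrt3u)|$ locally uniformly as $N\to\infty$. So the conditions hold with fixed data for any $\{n_\nu\}$, provided the $N_\nu$ are large enough. When $n=4$ we have $F(x)=1$ for $x\ge5$, which keeps $F$ at a fixed positive distance from every function $\Phi-c\Phi'''$. Since $n_\nu$ may equal $4$ for arbitrarily many indices, no single sequence $\psi_\nu\downarrow0$ serves all $\{\tau_\nu\}$.

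The devices in the proof have earlier sources. Lemma 3.1 is an inequality of Efron–Stein type, and bounds of this kind are obtained in [5] from the full decomposition. We prove it by the standard martingale on permutations, together with products of differences of indicators familiar from harmonic analysis on the slice [9]. The differential equation for a characteristic function goes back to Tikhomirov [13], and exchangeable pairs to Stein [12]. Döbler [6] applied such pairs to the normal approximation of finite population statistics, and Fang and Koike [7] used their symmetry to cancel a Taylor term, as we do in (3.10). Linearizing on a block whose size depends on the frequency is classical for independent observations; see [14], [2] and, for a recent refinement, [10]. Passing from a slice to a cube by random pairing is also a known device; see, e.g., [1].

**2.2. Consistency of the jackknife estimators.**

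**Lemma 2.1.** *If $\tau_\nu\to\infty$ and (2.1), (2.2), (2.4) hold, then $\hat\alpha-\alpha=o_P(1)$ and $\hat\kappa-\kappa=o_P(1)$.*

## 3. PROOFS

We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|$ for the $L^2$ norm. The letters $C,c$ denote positive constants independent of $\nu$ and of the Fourier variable $t$, and asymptotic estimates are meant for large $\nu$. Put
$$\theta=\min\{s-3,\ a/2,\ 1/2\},$$
and note that $\tau^2\le n_*\le2\tau^2$ and $4\tau^2\le N$.

Dividing $T-\mathbf ET$ by $\sigma_T$ leaves $F,G,\hat G,\xi,\gamma_2$ and the estimators unchanged, and multiplies $\delta_k$ by at most $C_1^{-1}$. We may therefore assume that $\mathbf ET=0$ and $\sigma_T=1$.

Two elementary facts will be used. For nonnegative functions $f_j$,
$$\mathbf E\prod_{j\le m}f_j(X_j)\le C\prod_{j\le m}\mathbf Ef_j(X_1),\qquad m\le4 .\tag{3.1}$$
For a function $b$ with $\mathbf Eb(X_1)=0$,
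$$\Big\|\sum_{j\le m}b(X_j)\Big\|^2=\frac{m(N-m)}{N-1}\,\|b(X_1)\|^2\le m\|b(X_1)\|^2 .\tag{3.2}$$
By (2.2), (3.1) and the Cauchy–Schwarz inequality, $\alpha$ and $\kappa$ are bounded.

Subsection 3.1 collects the consequences of the Poincaré inequality. The theorems are proved in Subsection 3.2, and Lemma 2.1 in Subsection 3.3.

### 3.1. Differences

**Lemma 3.1.** *Let $0\le k<n_*$, and let $S$ be a symmetric statistic with $\mathbf E(S\mid X_1,\dots,X_k)=0$ (for $k=0$, with $\mathbf ES=0$). Then*
$$\|\mathbb D_kS\|^2\le n_*\|\mathbb D_{k+1}S\|^2 .$$

*Proof.* First let $k=0$, and put $S_j=\mathbf E(S\mid X_1,\dots,X_j)$. Fix $j\le n$. Let $S^*$ be the value of $S$ after interchanging $X_j$ and $X_J$, where $J$ is independent and uniform on $\{j,\dots,N\}$. Given $X_1,\dots,X_j$, the new ordering is uniform among those that begin with $X_1,\dots,X_{j-1}$. Hence
$$S_j-S_{j-1}=\mathbf E(S-S^*\mid X_1,\dots,X_j).$$
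Given $J$, the difference $S-S^*$ either vanishes or is distributed as $\mathbb D_1S$. So $\|S_j-S_{j-1}\|\le\|\mathbb D_1S\|$, and orthogonality of the increments gives $\|S\|^2\le n\|\mathbb D_1S\|^2$. As $S$ is also a function of $\mathcal X\setminus\mathbb X$, the same bound holds with $N-n$ in place of $n$.

Now let $k\ge1$, and condition on $X_j=x_j$, $X_j'=y_j$ for $j\le k$. Then $\mathbb D_kS$ is a symmetric statistic of a sample of size $n-k$ from the other $N-2k$ units, and its first difference is $\mathbb D_{k+1}S$. By the case $k=0$, it suffices to show that its conditional mean is zero.

That mean is an alternating sum of the means of $S$ over the $2^k$ equally likely events on which $\mathbb X$ contains one prescribed point of each pair $\{x_j,y_j\}$ and omits the other. It is therefore a multiple of
$$\mathbf E\,S\prod_{j\le k}\big(\mathbb I_{x_j\in\mathbb X}-\mathbb I_{y_j\in\mathbb X}\big).$$
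Expanding the product gives terms $\pm\mathbf E\,S\,\mathbb I_{\{z_1,\dots,z_k\}\subset\mathbb X}$, and these vanish by hypothesis. ∎

**Lemma 3.2.** *If $Y$ is a real function of $X_1,X_2,X_1',X_2'$ and $r>1$, then*
$$\mathbf E\big|\mathbf E(Y\mid\mathbb X)-\mathbf EY\big|\le10\,\|Y\|_r\,n_*^{-(r-1)/(2r)} .$$

*Proof.* Suppose that $\|Y\|_r=1$. Replacing $Y$ by $Y\mathbb I_{|Y|\le K}$ changes the left side by at most $2K^{1-r}$. The statistic $S=\mathbf E(Y\mathbb I_{|Y|\le K}\mid\mathbb X)$ is an average over the choices of two positions inside the sample and two outside it. A swap affects a fraction at most $4/n_*$ of these choices, so $|\mathbb D_1S|\le8K/n_*$. By Lemma 3.1, $\|S-\mathbf ES\|\le8Kn_*^{-1/2}$. Take $K=n_*^{1/(2r)}$. ∎

Define
$$L=\sum_{j\le n}g_1(X_j),\qquad Q=\sum_{j<k\le n}g_2(X_j,X_k),\qquad R=T-L-Q,\qquad H=Q+R .$$
Since $\mathbf Eh_1(X_1)=0$ and $\mathbf E(h_2(X_1,X_2)\mid X_1)=h_1(X_1)$, definition (1.1) gives
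$$\sum_xg_1(x)=0,\qquad \sum_{y:\,y\ne x}g_2(x,y)=0 .\tag{3.3}$$
It follows that
$$
\begin{aligned}
\mathbf E(L\mid X_1,X_2)&=\frac{N-n}{N-2}\big(g_1(X_1)+g_1(X_2)\big),\\
\mathbf E(Q\mid X_1,X_2)&=\frac{(N-n)(N-n-1)}{(N-2)(N-3)}\,g_2(X_1,X_2).
\end{aligned}
$$
These add up to $h_2(X_1,X_2)$. Thus $\mathbf E(R\mid X_1,X_2)=0$, and $\mathbf E(Q\mid X_1)=0$ by (3.3). In particular $L$ is orthogonal to $H$, and (3.2) gives
$$1=\frac N{N-1}\,\tau^2\sigma_1^2+\|H\|^2 .$$

Hence $\sigma_1\le\tau^{-1}$, and (2.2) yields $\|g_2(X_1,X_2)\|\le C\tau^{-3}$. We have $\mathbb D_2L=0$ and
$$\mathbb D_2Q=g_2(X_1,X_2)-g_2(X_1',X_2)-g_2(X_1,X_2')+g_2(X_1',X_2').\tag{3.4}$$
So $\|\mathbb D_2Q\|\le C\tau^{-3}$, and $\|\mathbb D_3R\|=\|\mathbb D_3T\|\le C\tau^{-4-\theta}$ by (2.1). Repeated use of Lemma 3.1 now gives
$$\|\mathbb D_kQ\|\le C\tau^{-1-k},\qquad \|\mathbb D_kR\|\le C\tau^{-1-k-\theta},\qquad k=0,1,2.\tag{3.5}$$
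Consequently,
$$\tau\sigma_1=1+O(\tau^{-2}).\tag{3.6}$$

### 3.2. Proofs of the theorems

*Proof of Theorem 2.2.* We have $\sup_x|G-\hat G|\le C\tau^{-1}(|\hat\alpha-\alpha|+|\hat\kappa-\kappa|)$. So Theorem 2.1 and Lemma 2.1 show that
$$d(T):=\inf\Big\{\psi>0:\ \mathbf P\big\{\tau\sup_x|F-\hat G|>\psi\big\}<\psi\Big\}$$
tends to zero along every sequence satisfying the hypotheses.

Let $d_\nu\le1$ be the supremum of $d(T)$ over all populations, sample sizes and statistics that have $\tau=\tau_\nu$ and satisfy (2.1)–(2.4) with index $\nu$. Choosing for each $\nu$ one of them with $d(T)\ge d_\nu/2$, we see that $d_\nu\to0$. Take $\psi_\nu=\nu^{-1}+\sup_{m\ge\nu}d_m$. ∎

*Proof of Theorem 2.1.* Let $f_T$ and $f_L$ be the characteristic functions of $T$ and $L$. The Fourier transform of $G'$ is
$$f_G(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha+3\kappa}{6\tau}(it)^3\Big).$$
For every $A>0$, Esseen's inequality [8, Section XVI.3, Lemma 2] gives
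$$\sup_x|F-G|\le\frac2\pi\int_0^{A\tau}\frac{|f_T(t)-f_G(t)|}t\,dt+\frac{24\sup_x|G'(x)|}{\pi A\tau}.$$
As $G'$ is bounded uniformly in $\nu$, it suffices to prove that the integral is $o(\tau^{-1})$ for each fixed $A$. Constants may now depend on $A$. Put $\ell=\log\tau$. Clearly $\int_{\ell^3}^\infty|f_G(t)|\,dt/t=o(\tau^{-1})$, so it is enough to show that
$$|f_T(t)-f_G(t)|\le Ct\,\tau^{-1-c},\qquad 0\le t\le\ell^3,\tag{3.7}$$
$$|f_T(t)|\le2e^{-c\ell^2}+\frac{C\ell^2}{t\tau},\qquad \ell^3\le t\le A\tau .\tag{3.8}$$
Indeed, these ranges then contribute $O(\ell^3\tau^{-1-c})$ and $O(\ell e^{-c\ell^2}+(\ell\tau)^{-1})$.

Write $\Delta_j=D^jL=g_1(X_j)-g_1(X_j')$, so that $\|\Delta_j\|_{3+\theta}\le C/\tau$. The $j$-th swap preserves the law of the ordering. It turns $L$ into $L-\Delta_j$ and $\Delta_j$ into $-\Delta_j$.

*Proof of (3.7).* We write $u\approx v$ if $|u-v|\le C\tau^{-1-c}$ uniformly for $0\le t\le\ell^3$. Factors that are powers of $t$ can be absorbed by decreasing $c$. Put $r=1+\theta/3<6/5$. Since $L$ is a function of $\mathbb X$, Lemma 3.2 gives
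$$\mathbf E\,Ye^{itL}\approx f_L(t)\,\mathbf EY\quad\text{if }Y=Y(X_1,X_2,X_1',X_2')\text{ and }\|Y\|_r\le C/\tau.\tag{3.9}$$

*The linear part.* By (3.3), $\mathbf E(\Delta_1\mid\mathbb X)=L/n+L/(N-n)=L/\tau^2$. Hence $f_L'(t)=i\tau^2\,\mathbf E\Delta_1e^{itL}$. Averaging an expectation with its swapped version gives
$$\mathbf E\,\Delta_1\Big(1-\frac{it\Delta_1}2\Big)e^{itL}=\frac12\,\mathbf E\,\Delta_1\rho(t\Delta_1)e^{itL},\tag{3.10}$$
where $\rho(y)=1-iy/2-(1+iy/2)e^{-iy}$. We have $|\rho(y)|\le C\min\{|y|^3,|y|\}\le C|y|^{2+\theta}$. So (3.10) is $O(t^{2+\theta}\tau^{-3-\theta})$, and
$$f_L'(t)\approx-\frac{t\tau^2}2\,\mathbf E\Delta_1^2e^{itL}.$$

Let $b=g_1^2-\sigma_1^2$ and $M=\sum_{j\le n}b(X_j)$. Over $\mathcal X\setminus\mathbb X$, the sums of $g_1$ and $b$ are $-L$ and $-M$. Therefore
$$\frac{\tau^2}2\,\mathbf E(\Delta_1^2\mid\mathbb X)=\tau^2\sigma_1^2+\frac{q-p}2\,M+\frac{L^2}N .$$
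Likewise $\mathbf E(D^1M\mid\mathbb X)=M/\tau^2$. Using the swap, the bound $|1-e^{-iy}-iy|\le C|y|^{1+\theta}$, and (3.9), we obtain
$$
\begin{aligned}
\mathbf EMe^{itL}&=\tau^2\,\mathbf E\,b(X_1)(1-e^{-it\Delta_1})e^{itL}\\
&\approx it\,\tau^2\,\mathbf E\,b(X_1)\Delta_1e^{itL}\approx\frac{it\alpha}\tau f_L(t).
\end{aligned}
$$
Here $\|b(X_1)\|_{(3+\theta)/2}\le C\tau^{-2}$, so that $\|\tau^2b(X_1)\Delta_1\|_r\le C/\tau$ by Hölder's inequality. We also used (3.6) and $\mathbf Eb(X_1)\Delta_1=\alpha\sigma_1^3N/(N-1)$.

As $\mathbf EL^2/N\le\tau^{-2}$, the last three displays give
$$f_L'(t)\approx\Lambda'(t)f_L(t),\qquad \Lambda(t)=-\frac{t^2}2+\frac{(q-p)\alpha}{6\tau}(it)^3 .$$
Since $|e^{\Lambda(t)-\Lambda(u)}|\le1$ for $0\le u\le t$, it follows that
$$|f_L(t)-e^{\Lambda(t)}|=\Big|\int_0^te^{\Lambda(t)-\Lambda(u)}\big(f_L'-\Lambda'f_L\big)(u)\,du\Big|\le Ct\,\tau^{-1-c}.\tag{3.11}$$

*The quadratic part.* By (3.3), the sum of $g_2(x,y)$ over $x\in\mathbb X$, $y\notin\mathbb X$ is $-2Q$, and its sum over unordered pairs outside $\mathbb X$ is $Q$. So (3.4) gives $\mathbf E(\mathbb D_2Q\mid\mathbb X)=\mu Q$, where
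$$\mu=\binom n2^{-1}+\frac4{n(N-n)}+\binom{N-n}2^{-1}=2\tau^{-4}\big(1+O(\tau^{-2})\big).$$
Put $Y=\mu^{-1}g_2(X_1,X_2)\Delta_1\Delta_2$. Using the first two swaps, we get
$$
\begin{aligned}
\mathbf EQe^{itL}&=\mu^{-1}\,\mathbf E\,g_2(X_1,X_2)(1-e^{-it\Delta_1})(1-e^{-it\Delta_2})e^{itL}\\
&\approx(it)^2\,\mathbf EYe^{itL}.
\end{aligned}
$$
Indeed, by (3.1) and $2+2\theta\le3$, the error is at most
$$C\tau^4t^{2+\theta}\,\|g_2(X_1,X_2)\|\;\big\||\Delta_1|^{1+\theta}\Delta_2\big\|\le Ct^{2+\theta}\tau^{-1-\theta}.$$
Also $\|Y\|_{6/5}\le\mu^{-1}\|g_2(X_1,X_2)\|\,\|\Delta_1\Delta_2\|_3\le C/\tau$, so (3.9) applies.

To find $\mathbf EY$, write $u=g_1(X_1)$ and $v=g_1(X_2)$. Then
$$\mathbf E(\Delta_1\Delta_2\mid X_1,X_2)=uv+\frac{(u+v)^2}{N-2}+\frac{(u+v)^2+u^2+v^2-N\sigma_1^2}{(N-2)(N-3)} .$$
By (3.3), only the multiples of $uv$ contribute to $\mathbf EY$. Their total coefficient is $1+O(N^{-1})$, so $\mathbf EY\approx\kappa/(2\tau)$. Thus
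$$\mathbf EQe^{itL}\approx\frac{\kappa(it)^2}{2\tau}f_L(t).\tag{3.12}$$

Finally, Taylor's formula and (3.5) give
$$\big|f_T(t)-f_L(t)-it\,\mathbf EQe^{itL}\big|\le t\|R\|+t^2\|Q\|^2\le Ct\,\tau^{-1-c}.$$
Since $e^{\Lambda(t)}\big(1+\kappa(it)^3/(2\tau)\big)=f_G(t)+O(t^6\tau^{-2})$, the estimates (3.11) and (3.12) prove (3.7).

*Proof of (3.8).* Let $k=\lceil\ell^2\tau^2/t^2\rceil$. For large $\nu$,
$$k\le2\ell^2\tau^2/t^2\le2\tau^2\ell^{-4}\le n_* .$$
Let $e_1,\dots,e_k$ be independent fair signs, independent of the ordering. For a symmetric statistic $S$, let $S^e$ be its value after performing the $j$-th swap for each $j$ with $e_j=-1$. Then $S^e$ has the law of $S$. Expand it as
$$S^e=\sum_{B\subset\{1,\dots,k\}}c_B(S)\prod_{j\in B}e_j ,$$
with coefficients that depend only on the original ordering. Changing the sign $e_j$ amounts to one more swap. Hence Parseval's identity gives, for $j\ne m$,
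$$\sum_{B\ni j}\|c_B(S)\|^2=\tfrac14\|\mathbb D_1S\|^2,\qquad \sum_{B\ni j,m}\|c_B(S)\|^2=\tfrac1{16}\|\mathbb D_2S\|^2 .$$
Now $c_{\{j\}}(L)=\Delta_j/2$. Putting $b_j=c_{\{j\}}(H)$ and using (3.5), we obtain
$$T^e=c_\emptyset(T)+\sum_{j\le k}e_j\big(\tfrac12\Delta_j+b_j\big)+U,\qquad \|b_j\|\le C\tau^{-2},\quad \|U\|\le Ck\tau^{-3}.$$
Discard $U$ and average over the signs:
$$|f_T(t)|\le\mathbf E\prod_{j\le k}\big|\cos(\tfrac12t\Delta_j+tb_j)\big|+Ctk\tau^{-3}.$$

Since $\sin^2x\le2\sin^2(x+y)+2y^2$, we have
$$|\cos(x+y)|\le\exp\{-\tfrac12\sin^2(x+y)\}\le\exp\{-\tfrac14\sin^2x+\tfrac12y^2\}.$$
By Markov's inequality, the event $t^2\sum_jb_j^2>1$ has probability at most $Ct^2k\tau^{-4}\le Ctk\tau^{-3}$. Therefore, with $Z_j=\sin^2(t\Delta_j/2)$,
$$|f_T(t)|\le2\,\mathbf E\exp\Big\{-\frac14\sum_{j\le k}Z_j\Big\}+\frac{C\ell^2}{t\tau}.\tag{3.13}$$

Put $u=t\sigma_1\le A$. If $u\le C_3^{-1}$, then $\Psi(u)\le1-u^2/3$ by Taylor's formula, because $\beta_3\le C_3$. Otherwise (2.3) gives $\Psi(u)\le1-\phi(A)$ once $\eta_\nu\ge A$. In both cases,
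$$\frac1{N^2}\sum_{x,y\in\mathcal X}\sin^2\frac{u(\xi(x)-\xi(y))}2=\frac{1-\Psi^2(u)}2\ge cu^2 .$$
Condition on the pairs $(X_m,X_m')$ with $m<j$. The terms of this sum that involve a point already drawn form a fraction at most $4k/N\le2\ell^{-4}$ of all terms. By Hölder's inequality they contribute at most $u^2\beta_3^{2/3}(4k/N)^{1/3}=o(u^2)$ to the left side. The diagonal terms vanish, and $(X_j,X_j')$ is uniform on the remaining pairs. So the conditional mean of $Z_j$ is at least $cu^2$, with a smaller $c$.

Since $e^{-z/4}\le1-z/8$ on $[0,1]$, successive conditioning bounds the expectation in (3.13) by $e^{-cku^2/8}$. By (3.6), $ku^2\ge\ell^2/2$. This proves (3.8) and the theorem. ∎

### 3.3. Proof of Lemma 2.1

Let $\operatorname{Av}$ denote the average over the displayed indices, taken distinct from each other and from the fixed indices. They range up to $n+1$ in the first formula below and up to $n+2$ in the other two. We have
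$$
\begin{aligned}
V_i&=\frac n{n+1}\operatorname{Av}_k\big(T_{(k)}-T_{(i)}\big),\\
\tilde V_i&=\frac n{n+2}\operatorname{Av}_{k,l}\big(T_{(k,l)}-T_{(i,l)}\big),\\
W_{ij}+\frac{\tilde V_i+\tilde V_j}n&=\frac{n-1}{n+1}\operatorname{Av}_{k,l}\big(T_{(k,l)}-T_{(i,l)}-T_{(k,j)}+T_{(i,j)}\big).
\end{aligned}\tag{3.14}
$$
The first identity is immediate. To check the others, subtract $\tilde T$ from every $T_{(i,j)}$, which changes neither side. Then $s_i:=\sum_{j\ne i}T_{(i,j)}=-(n+1)\tilde V_i$ and $W_{ij}=T_{(i,j)}+\tilde V_i+\tilde V_j$. The $n(n+1)$ brackets in the second line add up to $-(n+2)s_i$. The $n(n-1)$ brackets in the third add up to $n(n+1)T_{(i,j)}-(n+1)(s_i+s_j)$. This gives (3.14).

Normalize by setting
$$v_i=\frac{V_i}{\sigma_1},\qquad \tilde v_i=\frac{\tilde V_i}{\sigma_1},\qquad w_{ij}=\frac{\tau^2W_{ij}}{\sigma_1},\qquad y_{ij}=\frac{\tau^2g_2(X_i,X_j)}{\sigma_1}-q(\xi_i+\xi_j).$$
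Each bracket in the first two lines of (3.14) is $g_1(X_i)-g_1(X_k)$ plus a variable distributed as $\mathbb D_1H$. By (3.2), $\|\operatorname{Av}g_1(X_k)\|\le\sigma_1n^{-1/2}$. By Lemma 3.1, $\|\mathbb D_1H\|^2\le n_*\|\mathbb D_2T\|^2=\delta_2/n_*$. The triangle inequality, (3.6) and (2.4) therefore give
$$\|v_i-\xi_i\|+\|\tilde v_i-\xi_i\|\le C\big(n^{-1/2}+\delta_2^{1/2}\big)=o(n^{-1/6}).\tag{3.15}$$

Each bracket in the third line is
$$g_2(X_i,X_j)-g_2(X_k,X_j)-g_2(X_i,X_l)+g_2(X_k,X_l)$$
plus a variable distributed as $\mathbb D_2R$. The average of each of the last three kernels has norm at most $C\tau^{-3}n^{-1/2}$. To see this, fix one argument and apply (3.2) to the other, as (3.3) allows. By (3.5), the third line of (3.14) is thus within $o(\tau^{-3})$ of $g_2(X_i,X_j)$ in $L^2$. Multiplying by $\tau^2/\sigma_1$ and using $\tau^2/n=q$ and (3.15), we get
$$\|w_{ij}-y_{ij}\|=o(1).\tag{3.16}$$
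By exchangeability, the norms in (3.15) and (3.16) do not depend on the indices.

Definition (1.2) can be written as
$$\hat\alpha=\frac{m_3}{m_2^{3/2}},\qquad \hat\kappa=\frac{B(w,\tilde v,\tilde v)}{m_2^{3/2}},$$
where
$$m_j=\frac1n\sum_{i\le n+1}v_i^j,\qquad B(w,u,v)=\frac1{n^2}\sum_{1\le i\ne j\le n+2}w_{ij}u_iv_j .$$
By (3.15) and Markov's inequality,
$$\frac1n\sum_i|v_i-\xi_i|^3\le\frac1n\Big(\sum_i(v_i-\xi_i)^2\Big)^{3/2}=o_P(1).$$
Since $n^{-1}\sum_i|\xi_i|^3=O_P(1)$, Hölder's inequality gives $m_j=n^{-1}\sum_i\xi_i^j+o_P(1)$ for $j=2,3$.

The form $B$ is trilinear, and
$$|B(w,u,v)|^2\le\Big(\frac1{n^2}\sum w_{ij}^2\Big)\Big(\frac1n\sum u_i^2\Big)\Big(\frac1n\sum v_i^2\Big).$$
As $\|y_{ij}\|\le C$ and $\|\xi_i\|=1$, (3.15) and (3.16) let us replace its arguments one at a time. Thus $B(w,\tilde v,\tilde v)=B(y,\xi,\xi)+o_P(1)$.

It remains to apply Lemma 3.2 with sample sizes $n+1$ and $n+2$. By (2.2), (3.1) and Hölder's inequality, the variables $\xi_1^2$, $\xi_1^3$ and $y_{12}\xi_1\xi_2$ are bounded in $L^{1+\theta/3}$. Their means are $1$, $\alpha$ and $\kappa+2q\alpha/(N-1)$. Hence
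$$m_2=1+o_P(1),\qquad m_3=\alpha+o_P(1),\qquad B(w,\tilde v,\tilde v)=\kappa+o_P(1).$$
Since $\alpha$ and $\kappa$ are bounded, the lemma follows. ∎
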